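\documentclass[10pt,leqno]{amsart}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A sharp threshold for normality based on approximate self-similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The centered normal distributions on $\R^d$ are the only distributions that are reproduced when $m$ independent copies are added and the sum is divided by $\sqrt m$. A procedure that uses this self-similarity can check it only approximately, and only for finitely many $m$.

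In this article, we determine how much normality such a check guarantees. Suppose that, for every $m\le M$, the distribution of the normalized sum is within $\eps$ of the original distribution in total variation. For $d,M\ge2$ and $d^{-A}\le\eps\le1$, we prove that the largest possible total variation distance from the normal family equals
\[
\min\left\{1,\ \eps\left(1+\frac{\sqrt d}{\log d\,\log(1+M/\sqrt d)}\right)\right\}
\]
up to factors that depend only on $A$. No moments and no density are assumed.

Thus, for a fixed number of summands and $d\to\infty$, asymptotic normality is guaranteed exactly when $\eps=o(\log d/d)$. Far above this threshold, there are smooth isotropic distributions that pass the check and are asymptotically singular to every normal distribution. A guarantee that is free of the dimension holds if and only if $\log M$ is at least of order $\sqrt d/\log d$.
\end{abstract}

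\maketitle

\section{Introduction}

Normality is among the most common assumptions in multivariate analysis. Many procedures for checking it start from a characterization, i.e.\ from a property that only normal distributions have. Such a procedure can at best confirm that the property holds approximately. Its value therefore depends on whether a distribution that nearly has the property is nearly normal.

A classical characterization is due to P\'olya \cite{polya}: if $X_1$ and $X_2$ are i.i.d.\ with finite variance and $(X_1+X_2)/\sqrt2$ has the distribution of $X_1$, then this distribution is normal. See \cite{bagyan} for recent generalizations. Anarat and Schwender \cite{anarat} turned this self-similarity into a univariate test, the Self-Similarity Test for Normality (SSTN). Rather than considering two summands only, their test compares the normalized sums at all levels $m$ up to a maximum level $M$. They choose $M=20$ empirically and suggest a multivariate extension. This leads to the question studied here. In dimension $d$, how accurately and up to which level must self-similarity hold to force normality?

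The stability of P\'olya's theorem has mainly been studied on the line, for two summands, and in the Kolmogorov distance. If the identity holds up to $\eps$, Meshalkin \cite{meshalkin} bounds the distance to normality by a multiple of $\eps^{1/3}$ under a third moment condition. Yanushkevichius \cite{yanush} obtains the order $\eps^{1-2/r}$ when the $r$-th absolute moment is bounded and the first $r-1$ moments are those of a normal distribution. For random vectors, Mahvari and Kramer \cite{mahvari} prove stability of the related theorem of Bernstein in terms of characteristic functions, with a local constant of order $d^3$. Stability in total variation is more delicate, and it fails for Cram\'er's characterization even with identically distributed summands \cite{bobkov}.

To our knowledge, neither the dependence on $d$ nor the benefit of additional levels has been determined for self-similarity. We determine both, in total variation and over all distributions on $\R^d$. As long as $\eps$ is at least a fixed negative power of $d$, an error $\eps$ in self-similarity is amplified in the worst case by a factor of order
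\begin{equation}\label{f:Lambda}
\Lambda=\Lambda(d,M):=1+\frac{\sqrt d}{\log d\,\log(1+M/\sqrt d)},
\end{equation}
until the distance to normality is of order one. For $M\le\sqrt d$, this factor is of order $d/(M\log d)$. Further levels help only logarithmically, and $\exp(c\sqrt d/\log d)$ summands are necessary and sufficient for a bounded factor.

The proof draws on several known ideas. That the doubling map linearizes at the normal distribution to a multiple of an Ornstein--Uhlenbeck operator is the basis of the renormalization approach to the central limit theorem \cite{koralov,considera}. Our tail estimate is in the spirit of Povzner's inequality in kinetic theory \cite{povzner}. The reduction to a marginal uses the second moment method \cite{ingster}, a splitting of likelihood ratios by degree as in \cite{kunisky}, and a projection on leading eigenvectors as in robust estimation \cite{lai}.

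Section~\ref{s:upper} develops the upper bound, and Section~\ref{s:lower} constructs distributions that attain it. Section~\ref{s:levels} combines the two and discusses the choice of $M$. Section~\ref{s:conclusions} contains concluding remarks. All proofs are given in the Supplementary Material at the end of the article.

\section{Normality from approximate self-similarity}\label{s:upper}

\subsection{Measuring self-similarity and normality}

We write $\|\nu\|$ for the total variation norm of a finite signed measure, so that mutually singular distributions have distance $2$. For a distribution $\mu$ on $\R^d$, let $\cS_m\mu$ be the distribution of $(X_1+\dots+X_m)/\sqrt m$, where the $X_j$ are independent with distribution $\mu$. Define
\[
D_M(\mu):=\max_{1\le m\le M}\|\cS_m\mu-\mu\|
\qquad\text{and}\qquad
N(\mu):=\inf_G\|\mu-G\|,
\]
where $G$ runs through all normal distributions, including degenerate ones. A location $b$, which enters in \cite{anarat} through the shift $(1-\sqrt m)b$, is covered by passing to $X_j-b$. The quantity of interest is
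\[
\omega(d,M,\eps):=\sup\{N(\mu): \mu\text{ is a distribution on }\R^d,\ D_M(\mu)\le\eps\}.
\]

Throughout, $A\ge1$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $A$, and ``$d$ is large'' means that $d$ exceeds such a constant. The numbers $1,2,4,\dots$ are called dyadic. We write $\gamma=\cN(0,I)$, and $Z$ denotes a random vector with this distribution. For a subspace $V$, the orthogonal projection of $x$ on $V$ is $x_V$, and the image of a measure $\nu$ under this projection is $\nu_V$.

\subsection{Linearized representation of normalized sums}

We first study distributions that are already fairly close to $\gamma$. Given $d$, $M$, $\eps$, and $\mu$, put
\[
\theta:=\Lambda\eps,\quad T:=10^6\Lambda M,\quad \eps_t:=\eps\Bigl(1+\frac{2t}{M}\Bigr),\quad
\eta:=\mu-\gamma,\quad \delta:=\|\eta\|+\eps_T .
\]
The \emph{local setting} consists of the following assumptions:
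\begin{equation}\label{f:setting}
\begin{gathered}
d\text{ is large},\qquad M\text{ is dyadic},\qquad 2\le M\le e^{\sqrt d},\qquad \eps\ge d^{-A},\qquad \delta\le\tfrac18,\\
\|\cS_m\mu-\mu\|\le\eps\quad\text{for all dyadic }m\le M .
\end{gathered}
\end{equation}
In this setting, $d^{-A}\le\eps\le\theta\le\delta$ and $\eps_T\le C\theta$.

For $t\ge1$, consider the Ornstein--Uhlenbeck kernel $P_t(x,\cdot):=\cN\bigl(x/\sqrt t,(1-1/t)I\bigr)$, and define
\[
P_t\nu:=\int P_t(x,\cdot)\dd\nu(x)\qquad\text{and}\qquad L_t\nu:=tP_t\nu .
\]
Then $L_sL_t=L_{st}$, and $L_t$ is the derivative of $\cS_t$ at $\gamma$. Lemma~\ref{lem:linear} shows that the error of this linearization does not grow with the number of summands.

\begin{lemma}\label{lem:linear}
In the local setting, all dyadic $s\le t\le T$ satisfy $\|\cS_t\mu-\mu\|\le\eps_t$ and
\begin{align}
\|L_t\eta\|&\le2\delta,\label{f:lin1}\\
\|\cS_t\mu-\gamma-L_t\eta\|&\le8\delta^2,\label{f:lin2}\\
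\|L_t\eta-L_s\eta\|&\le6\eps_t+8\delta^2/s.\label{f:lin3}
\end{align}
The last bound also holds for $\eta_V$ in place of $\eta$, for every subspace $V$.
\end{lemma}

A small change of mean and covariance multiplies $\gamma$, to first order, by a quadratic polynomial. We therefore measure non-normality in the linearized problem by the seminorm
\[
[\nu]:=\min\{\|\nu-q\gamma\|: q\text{ is a polynomial of degree at most }2\},
\]
and use the same notation on subspaces. The aim is to find a level $s$ at which $[L_s\eta]$ is small.

\subsection{Tails and low-dimensional marginals}

A normalized sum can remain non-normal because of rare large summands. As the number of summands grows, these rare events become typical and shift the bulk of the squared norm. In dimension $k$, the squared norm fluctuates only on the scale $\sqrt k$, so that self-similarity limits the total shift. This yields a tail bound without any moment assumption.

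\begin{lemma}\label{lem:tail}
In the local setting, let $V$ be a subspace of dimension $k\ge2$, and let $\ell\ge130$ satisfy $16\ell\sqrt k\le T$. Then
\[
\int_{65k}^{\ell k}\mu\bigl(|x_V|^2>u\bigr)\dd u
\le C\Bigl(\eps\sqrt k+\frac{\eps\ell k}{M}+\delta^2\log k+\ell ke^{-k/4}\Bigr).
\]
\end{lemma}

For marginals of small dimension, this bound and a third order expansion are sufficient.

\begin{lemma}\label{lem:marginal}
In the local setting, let $V$ be a subspace of dimension $k=\lceil d^{1/20}\rceil$. Then, for all dyadic $s\le T$,
\[
[L_s\eta_V]\le C\bigl(\theta+\delta^2+\delta k^{-1/2}\bigr).
\]
\end{lemma}

In the full space, such an expansion is too crude. The factor $\log d$ in \eqref{f:Lambda} arises because displacements of length $c\sqrt{\log d}$ are hidden by Gaussian noise when they are spread over many directions. Lemma~\ref{lem:reduction} shows that whatever is not hidden is already visible in one marginal of small dimension.

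\begin{lemma}\label{lem:reduction}
In the local setting, there are a dyadic $s\le T$ and a subspace $V$ of dimension $\lceil d^{1/20}\rceil$ such that
\[
[L_s\eta]\le[L_s\eta_V]+C\bigl(\theta+\delta^2+\delta d^{-1/1000}\bigr).
\]
\end{lemma}

\subsection{Upper bound for the distance to normality}

Let $N_0(\mu)\ge N(\mu)$ be the distance from $\mu$ to the centered normal distributions. The preceding lemmas combine to a contraction estimate.

\begin{proposition}\label{prop:local}
There are constants $c_0\in(0,1)$ and $C_1\ge1$, depending only on $A$, with the following property. Suppose that \eqref{f:setting} holds with the condition $\delta\le1/8$ replaced by $\theta\le c_0$ and $\|\mu-\gamma\|\le c_0$. Then
\[
N_0(\mu)\le C_1\theta+\tfrac12\|\mu-\gamma\|.
\]
\end{proposition}

It remains to remove the assumption that $\mu$ is close to $\gamma$. Adding independent normal noise preserves approximate self-similarity, and enough noise makes any distribution nearly normal. As the noise is removed, the distance to normality changes continuously, and Proposition~\ref{prop:local} keeps it from growing. This gives the upper bound, which uses only the dyadic levels.

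\begin{theorem}\label{thm:upper}
Let $d,M\ge2$ and $0<\eps\le1$. Let $\mu$ be any distribution on $\R^d$ with $\|\cS_m\mu-\mu\|\le\eps$ for all dyadic $m\le M$. If $\eps\ge d^{-A}$, then
\[
N(\mu)\le N_0(\mu)\le C\,\Lambda(d,M)\,\eps .
\]
If $\eps<d^{-A}$, then $N_0(\mu)\le C\eps^{1-1/A}$.
\end{theorem}

\section{Nearly self-similar distributions that are far from normal}\label{s:lower}

The extremal distributions have jumps of all sizes along the coordinate axes. Let $a>0$ and $\alpha:=a\log d$. Consider a Poisson process of points $(u,e)$ in $(0,\infty)\times\{\pm e_1,\dots,\pm e_d\}$ whose intensity is the product of $\alpha u^{-2}\dd u$ and the uniform distribution on the signed unit vectors. For an interval $J$, put
\[
Y_J:=\sum_{(u,e):\,u\in J}\sqrt u\,e
\qquad\text{and}\qquad
U_J:=\frac1d\sum_{(u,e):\,u\in J}u .
\]
With $u_0:=e^{-\sqrt d}$, $\phi(t):=\max\{1-t,1/2\}$, and $Z$ independent of the process, define
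\begin{equation}\label{f:example}
X:=Y_{(u_0,Md]}+\sqrt{\phi\bigl(U_{(u_0,d]}\bigr)}\;Z .
\end{equation}
The intensity $u^{-2}\dd u$ is preserved by normalized sums. The jumps alone would make the scale of these sums drift, and the random reduction of the normal variance offsets this drift for the first levels. The distribution of $X$ is symmetric and has a smooth density and finite moments of all orders. Its covariance matrix is a multiple of $I$, and rescaling changes neither $D_M$ nor $N$.

\begin{proposition}\label{prop:example}
Let $d$ be large, $2\le M\le e^{\sqrt d}$, and $d^{-A-1}\le a\le\log d$. Then the distribution $\mu$ of \eqref{f:example} satisfies
\[
D_M(\mu)\le\frac{C_2\,a}{\Lambda-1}
\qquad\text{and}\qquad
N(\mu)\ge c\min\{a,1\},
\]
where $C_2\ge1$ is an absolute constant. Moreover, $N(\mu)\to2$ if $d\to\infty$ and $a\to\infty$ within these ranges.
\end{proposition}

\section{Choosing the number of summands}\label{s:levels}

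The bounds of the last two sections match, which gives our main result.

\begin{theorem}\label{thm:main}
For every $A\ge1$, there are $c,C>0$ such that, for all $d,M\ge2$ and $d^{-A}\le\eps\le1$,
\[
c\min\{1,\Lambda(d,M)\,\eps\}\le\omega(d,M,\eps)\le C\min\{1,\Lambda(d,M)\,\eps\}.
\]
\end{theorem}

The critical accuracy is thus $1/\Lambda$. Its three regimes are listed in Table~\ref{t:regimes}.

\begin{table}[ht]
\centering
\caption{Critical accuracy of self-similarity in large dimension.}\label{t:regimes}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ll}
\hline
\textbf{Maximum level} & \textbf{Order of $1/\Lambda$}\\
\hline
$2\le M\le\sqrt d$ & $M\log d/d$\\
$\sqrt d\le M\le\exp(\sqrt d/\log d)$ & $\log(2M/\sqrt d)\,\log d/\sqrt d$\\
$M\ge\exp(\sqrt d/\log d)$ & $1$\\
\hline
\end{tabular}
\end{table}

Since $\Lambda\le Cd$, the critical accuracy is always covered by Theorem~\ref{thm:main}. The following statements therefore need no lower bound on $\eps_d$.

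\begin{theorem}\label{thm:threshold}
Let $M_d\ge2$ and $0<\eps_d\le1$, put $\Lambda_d=\Lambda(d,M_d)$, and let $d\to\infty$.
\begin{enumerate}
\item[(i)] We have $\omega(d,M_d,\eps_d)\to0$ if and only if $\Lambda_d\eps_d\to0$.
\item[(ii)] If $\Lambda_d\eps_d\to\infty$, there are symmetric distributions $\mu_d$ on $\R^d$ with smooth densities, finite moments of all orders, and covariance $I$ such that $D_{M_d}(\mu_d)\le\eps_d$ and $N(\mu_d)\to2$.
\item[(iii)] The condition $D_{M_d}(\mu_d)\to0$ implies $N(\mu_d)\to0$ for all sequences of distributions $\mu_d$ on $\R^d$ if and only if
\[
\liminf_{d\to\infty}\frac{\log d\,\log M_d}{\sqrt d}>0 .
\]
\end{enumerate}
\end{theorem}

\section{Conclusions}\label{s:conclusions}

We have determined how far a distribution on $\R^d$ can be from normality if it is self-similar up to an error $\eps\ge d^{-A}$ at the first $M$ levels. Additional levels improve the guarantee proportionally up to $M=\sqrt d$, and only logarithmically afterwards.

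The lower bound carries over to every discrepancy that is dominated by total variation. In particular, the characteristic functions of $\cS_{m+1}\mu$ and $\cS_m\mu$ differ uniformly by at most $2D_{m+1}(\mu)$. Hence, for any number of levels that is polynomial in $d$, the population discrepancies of a multivariate SSTN can tend to zero uniformly along standardized distributions that become singular to all normal distributions.

These are statements about distributions, and we do not analyze the sampling error or the power of a particular test statistic. We also do not determine the exact order of $\omega$ when $\eps$ is smaller than every power of $1/d$. In that range, which includes $\eps\to0$ in a fixed dimension, Theorem~\ref{thm:upper} gives only the bound $C\eps^{1-1/A}$ for every $A$.

\section*{Supplementary Material}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
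\renewcommand{\theHsection}{S\arabic{section}}

\section{Gaussian preliminaries}

We use three standard facts; see \cite{janson} for the last two. First, $\PP(|Z|>2\sqrt k)\le e^{-k/2}$ in $\R^k$. Second, by hypercontractivity, a polynomial $p$ of degree at most $j$ satisfies
\begin{equation}\label{f:hyper}
\|p\|_n\le(n-1)^{j/2}\|p\|_2\quad(n\ge2),
\qquad \|p\|_2\le3^j\|p\|_1
\end{equation}
with respect to any normal distribution. The second inequality follows from the case $n=4$ of the first and H\"older's inequality. Unless stated otherwise, norms of functions refer to $\gamma$.

Third, let $h_\beta$ be the orthonormal Hermite polynomials on $\R^k$, and put $H_j(x,y):=\sum_{|\beta|=j}h_\beta(x)h_\beta(y)$. Mehler's formula states that, for complex $|z|<1$,
\[
K_z(x,y):=\sum_{j\ge0}z^jH_j(x,y)
=(1-z^2)^{-k/2}\exp\left(\frac{z\langle x,y\rangle-z^2(|x|^2+|y|^2)/2}{1-z^2}\right).
\]
For $s>1$, the density of $P_s(x,\cdot)$ with respect to $\gamma$ is $K_{1/\sqrt s}(x,\cdot)$. For a finite measure $\nu$ with bounded support, let $\Pi_jP_s\nu$ be the component of degree $j$ in the Hermite expansion of the density of $P_s\nu$. Then
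\begin{equation}\label{f:parseval}
\|\Pi_jP_s\nu\|_2^2=s^{-j}\iint H_j(x,y)\dd\nu(x)\dd\nu(y).
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $R\ge\max\{2,\sqrt k\}$ and $s\ge2R$. For $x,y\in\R^k$ with $|x|,|y|\le R$ and integers $n\ge0$,
\begin{equation}\label{f:kernel}
\Bigl|\sum_{j\ge n}s^{-j}H_j(x,y)\Bigr|\le Ce^{3R^2/s}\left(\frac{|\langle x,y\rangle|+R}{s}\right)^n .
\end{equation}
Moreover, for every finite signed measure $\nu$ on $\R^k$ and every $t>1$,
\begin{equation}\label{f:taylor}
[P_t\nu]\le C\int\min\Bigl\{1,\Bigl(\frac{|x|^2+k}{t}\Bigr)^{3/2}\Bigr\}\dd|\nu|(x).
\end{equation}
\end{lemma}

\begin{proof}
Put $v=|\langle x,y\rangle|+R$ and $\varrho=\max\{2/s,1/v\}\le1/R\le1/2$. For $|z|=\varrho$, Mehler's formula gives
\[
|K_z(x,y)|\le C\exp\bigl(\tfrac43\varrho|\langle x,y\rangle|\bigr)\le Ce^{3R^2/s}.
\]
By Cauchy's estimate, $|H_j(x,y)|\le Ce^{3R^2/s}\varrho^{-j}$. Since $\varrho s\ge2$ and $\varrho s\ge s/v$, summation yields \eqref{f:kernel}.

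If $R^2:=4(|x|^2+k)\le t$, apply \eqref{f:kernel} with $y=x$, $s=t$, and $n=3$. It shows that the density of $P_t(x,\cdot)$ is within $C(R^2/t)^{3/2}$ of its Hermite expansion up to degree two, in $L^2$ and hence in $L^1$. Integrate over these $x$, and use $\|P_t(x,\cdot)\|=1$ for all other $x$. This proves \eqref{f:taylor}.
\end{proof}

\section{Proofs for Section~\ref{s:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
All indices in this proof are dyadic. For distributions $\mu$ and $\mu'$, we have $\|\cS_m\mu-\cS_m\mu'\|\le m\|\mu-\mu'\|$. For $t>M$, induction thus gives
\[
\|\cS_t\mu-\mu\|\le\|\cS_{t/M}\cS_M\mu-\cS_{t/M}\mu\|+\eps_{t/M}\le\eps t/M+\eps_{t/M}\le\eps_t .
\]
Hence $\eta_m:=\cS_m\mu-\gamma$ satisfies $\|\eta_m\|\le\delta$ for $m\le T$.

Let $Q(\nu,\nu')$ be the image of $\nu\otimes\nu'$ under $(x,y)\mapsto(x+y)/\sqrt2$. This map is symmetric and bilinear, and
\[
\|Q(\nu,\nu')\|\le\|\nu\|\|\nu'\|,\qquad Q(\nu,\gamma)=P_2\nu,\qquad P_sQ(\nu,\nu')=Q(P_s\nu,P_s\nu').
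\]
Therefore $\eta_{2m}=L_2\eta_m+Q(\eta_m,\eta_m)$, and
\begin{equation}\label{f:recursion}
L_s\eta_{2m}=L_{2s}\eta_m+s^{-1}Q(L_s\eta_m,L_s\eta_m).
\end{equation}
The numbers $b_s:=\max\{\|L_s\eta_m\|:sm\le T\}$ satisfy $b_1\le\delta$ and $b_{2s}\le b_s+b_s^2/s$. By induction, $b_s\le\delta+4\delta^2(1+\frac12+\frac14+\cdots)\le2\delta$, which proves \eqref{f:lin1}. Telescoping \eqref{f:recursion} now gives
\begin{equation}\label{f:telescope}
\|L_s\eta_m-L_{sm}\eta\|\le8\delta^2/s\qquad(sm\le T).
\end{equation}
The case $s=1$ is \eqref{f:lin2}.

For \eqref{f:lin3}, put $n=t/s$ and $\Delta_j:=\max\{\|L_j(\eta_{mn}-\eta_m)\|:jm\le s\}$. Then $\Delta_1\le2\eps_t$. Subtracting two instances of \eqref{f:recursion} yields
\[
L_{2j}(\eta_{mn}-\eta_m)=L_j(\eta_{2mn}-\eta_{2m})-j^{-1}Q\bigl(L_j(\eta_{mn}-\eta_m),L_j(\eta_{mn}+\eta_m)\bigr).
\]
Thus $\Delta_{2j}\le(1+4\delta/j)\Delta_j$, and $\|L_s\eta_n-L_s\eta\|=\Delta_s\le2e^{8\delta}\eps_t\le6\eps_t$. Together with \eqref{f:telescope}, this proves \eqref{f:lin3}. Finally, projections commute with $L_t$ and do not increase the norm.
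\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We identify $V$ with $\R^k$ and omit the subscript $V$. Choose dyadic numbers $r\in[16\sqrt k,32\sqrt k)$ and $m\in[\ell/4,\ell/2)$, so that $mr\le T$. Fix an odd, nondecreasing $C^2$ function $g$ that is constant on $[2,\infty)$ and satisfies $g(v)=v$ on $[0,1]$ and $g(v)\le\min\{v,2\}$ on $[0,\infty)$. For dyadic $j\le r$, put
\[
w(x):=\frac{|x|^2-k}{\sqrt k}\qquad\text{and}\qquad g_j(x):=j\,g\bigl(w(x)/j\bigr).
\]
The adjoint of $L_t$ is $L_t^*f(x)=t\,\E f(Y_t)$, where $Y_t=x/\sqrt t+\sqrt{1-1/t}\,Z$. Direct computation gives
\[
\E w(Y_t)=w(x)/t\qquad\text{and}\qquad \Var w(Y_2)=\tfrac32+w(x)/\sqrt k .
\]

\emph{Step 1: Comparison of consecutive scales.} We claim that
\begin{equation}\label{f:scales}
\sup_x|L_2^*g_j(x)-g_{2j}(x)|\le C/j\qquad(j<r).
\end{equation}
If $w(x)\le8r$, the variance above is bounded, and \eqref{f:scales} follows from Taylor's formula at $w(x)/2$. If $w(x)>8r$, then $g(w(Y_2)/j)=g(w(x)/(2j))$ unless $w(Y_2)<w(x)/4$. By Chebyshev's inequality, this event has probability at most $C/r^2$. The difference is then at most $Cj/r^2\le C/j$.

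Let $\zeta_j:=L_{mr/j}\eta-L_{r/j}\eta$ and $a_j:=\int g_j\dd\zeta_j$. By \eqref{f:lin3}, $\|\zeta_j\|\le6\eps_{mr}+8\delta^2j/r$. We have $|a_1|\le2\|\zeta_1\|$. Since $\zeta_j=L_2\zeta_{2j}$, inequality \eqref{f:scales} gives $|a_j-a_{2j}|\le C\|\zeta_{2j}\|/j$. Summing over dyadic $j<r$, we obtain
\begin{equation}\label{f:ar}
|a_r|\le C\bigl(\eps_{mr}+\delta^2k^{-1/2}\log k\bigr).
\end{equation}

\emph{Step 2: Positivity.} Because $w\ge-\sqrt k$, we have $g_r=w$ on $\{w\le r\}$ and $g_r\le\min\{w,2r\}$ everywhere. Suppose that $w(x)\le mr/4$. Then $|x|^2/m\le(k+r\sqrt k)/4$, so that $w(Y_m)>r$ forces $|Z|>2\sqrt k$. As $\E w(Y_m)^2\le Ck$, the Cauchy--Schwarz inequality gives
\[
L_m^*g_r(x)\ge w(x)-Cm\sqrt k\,e^{-k/4}.
\]
Noncentral $\chi^2$ distributions increase stochastically with the noncentrality, so $L_m^*g_r(x)$ is nondecreasing in $|x|$. Consequently, on all of $\R^k$,
\[
F:=L_m^*g_r-g_r\ge\min\{w,mr/4\}-\min\{w,2r\}-Cm\sqrt k\,e^{-k/4}.
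\]
Now $a_r=\int F\dd\eta$, and $\int F\dd\gamma=(m-1)\int g_r\dd\gamma\le(m-1)\int w\dd\gamma=0$. Hence
\[
\int_{2r}^{mr/4}\mu(w>v)\dd v\le a_r+Cm\sqrt k\,e^{-k/4}.
\]
Under the substitution $u=k+v\sqrt k$, the range of integration contains $[65k,\ell k]$. The assertion follows from \eqref{f:ar}.
\end{proof}

For the next two proofs, put $y:=M/\sqrt d$. Since $\log(1+y)\le y/\sqrt{1+y}$,
\begin{equation}\label{f:T}
T\ge10^6\Bigl(M+\frac{d\sqrt{1+y}}{\log d}\Bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:marginal}]
Put $t_1=e^{\sqrt k}$ if $M\ge e^{\sqrt k}$, and $t_1=k^5$ otherwise. In both cases, $k^5\le t_1\le T$, and $[k^4,t_1]$ contains at least $c\log t_1$ dyadic numbers $t$. Their sum satisfies
\[
\sum_t t\min\{1,(u/t)^{3/2}\}\le C\min\{u,t_1\}\qquad(u>0).
\]
Apply \eqref{f:taylor} to $\eta_V$, multiply by $t$, and average over $t$. The region $|x|^2\le130k$ contributes at most $C\delta k^{3/2}/k^2$. Hence, for some $t$,
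\[
[L_t\eta_V]\le C\delta k^{-1/2}+\frac{C}{\log t_1}\int_{|x|^2>130k}\min\{|x|^2,t_1\}\dd(\mu_V+\gamma_V).
\]
The integral with respect to $\gamma_V$ is at most $Cke^{-k/4}\le\eps$. By Lemma~\ref{lem:tail} with $\ell=t_1/k$, the integral with respect to $\mu_V$ is at most
\[
2\int_{65k}^{t_1}\mu(|x_V|^2>u)\dd u\le C\bigl(\eps\sqrt k+\eps t_1/M+\delta^2\log k\bigr),
\]
where we used $t_1e^{-k/4}\le d^{-A}\le\eps$. After division by $\log t_1$, this is at most $C(\eps+\delta^2)$ in the first case. In the second case, it is at most $C(k^5\eps+\delta^2)$, and $\Lambda\ge c\sqrt d/(\sqrt k\log d)\ge k^5$. This proves the bound for $t$. It carries over to $s$, since $\|L_s\eta_V-L_t\eta_V\|\le6\eps_T+8\delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
\emph{Step 1: Choice of the level.} Apply Lemma~\ref{lem:tail} with $V=\R^d$ and $\ell=130\sqrt{1+y}$, which is allowed by \eqref{f:T}. As $M\le e^{\sqrt d}$, the exponential term is at most $\eps$, and
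\begin{equation}\label{f:fulltail}
\int_{65d}^{\ell d}\mu(|x|^2>u)\dd u\le C\bigl(\eps\sqrt d\,(1+1/y)+\delta^2\log d\bigr).
\end{equation}
We have $\eps\sqrt d\le\theta\log d\,\log(1+y)$ and
\[
(1+1/y)\log(1+y)\le1+\log(1+y)\le2\log(\ell/65).
\]
So the right side of \eqref{f:fulltail} is at most $C(\theta+\delta^2)\log d\,\log(\ell/65)$. Hence there is an $R$ with $65d\le R^2\le\ell d$ and
\[
R^2\mu(|x|>R)\le C(\theta+\delta^2)\log d .
\]
Let $s$ be the dyadic number in $[1000R^2/\log d,\,2000R^2/\log d)$. Then $2R\le s\le T$, and
\begin{equation}\label{f:R}
e^{R^2/s}\le d^{1/1000},\qquad s\,\mu(|x|>R)\le C(\theta+\delta^2),\qquad \int_{|x|\le R}|x|^2\dd\mu\le Cd .
\end{equation}
The last bound holds because the right side of \eqref{f:fulltail} is at most $Cd$.

\emph{Step 2: Decomposition.} Let $\lambda$ be the dyadic number in $[d^{1/200},2d^{1/200})$, and put
\[
m:=s/\lambda,\qquad B:=\lceil2A+7\rceil,\qquad n:=2000B .
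\]
Write $s\mu=\nu_{\mathrm{in}}+\nu+\nu_{\mathrm{out}}$. Here, $\nu_{\mathrm{out}}$ is the restriction of $s\mu$ to $\{|x|>R\}$, and $\nu_{\mathrm{in}}$ is its restriction to the possibly empty set $\{|x|^2+d\le md^{-2A-4}\}$, which lies in $\{|x|\le R\}$. By \eqref{f:R}, \eqref{f:taylor}, and Markov's inequality,
\begin{equation}\label{f:pieces}
\begin{gathered}
\|\nu_{\mathrm{out}}\|\le C(\theta+\delta^2),\qquad \|\nu\|\le C\lambda d^{2A+5}\le d^{B-1},\\
[P_t\nu_{\mathrm{in}}]\le C\lambda d^{-A-1}\le\theta\qquad\text{for }t\in\{m,s\}.
\end{gathered}
\end{equation}

Let $f$ be the density of $P_m\nu$ with respect to $\gamma$. Since $sP_m\mu=s\gamma+\lambda L_m\eta$, it follows from \eqref{f:lin1} and \eqref{f:pieces} that $\|f-q\|_1\le C\lambda\delta$ for some polynomial $q$ of degree at most two. By \eqref{f:hyper}, $\|q\|_2\le d^B$. On the set $E:=\{f>2|q|\}$, we have $f\le2|f-q|$, so that $P_m\nu(E)\le C\lambda\delta$.

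Put $\tau:=9^{-n^2}/4$. Let $\nu_1$ be the restriction of $\nu$ to $\{x:P_m(x,E)>\tau\}$, and let $\nu_0:=\nu-\nu_1$. As $\tau$ depends only on $A$, Markov's inequality gives
\begin{equation}\label{f:nu1}
\|\nu_1\|\le C\lambda\delta\qquad\text{and hence}\qquad\|P_m\nu_0-q\gamma\|\le C\lambda\delta .
\end{equation}

\emph{Step 3: The part $\nu_0$ contributes almost a quadratic.} Let $p\ge0$ be a polynomial of degree at most $n^2$. If $P_m(x,E)\le\tau$, then the Cauchy--Schwarz inequality and \eqref{f:hyper}, applied to $P_m(x,\cdot)$, show that $E$ carries at most half of $\int p\dd P_m(x,\cdot)$. Therefore,
\begin{equation}\label{f:domination}
\int p\dd P_m\nu_0\le2\int_{E^c}pf\dd\gamma\le4\int p|q|\dd\gamma\le4d^B\|p\|_2 .
\end{equation}

We first treat the high degrees. For a unit vector $v$, take $p(x)=\langle x,v\rangle^n$. By Jensen's inequality and \eqref{f:domination}, $\int\langle x,v\rangle^n\dd\nu_0\le Cd^Bm^{n/2}$. Since $\nu_0$ is carried by $\{|x|\le R\}$, formulas \eqref{f:parseval}, \eqref{f:kernel}, and \eqref{f:R} give
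\[
\sum_{j\ge n}\|\Pi_jP_s\nu_0\|_2^2\le Cd^{2B+1}\Bigl(\frac{R\sqrt m}{s}\Bigr)^n
\le Cd^{2B+1}\Bigl(\frac{\log d}{\lambda}\Bigr)^{n/2}\le d^{-2A}\le\theta^2 .
\]

Now let $3\le j<n$, and let $p$ be a linear combination of the $h_\beta$ with $|\beta|=j$ such that $\|p\|_2=1$. Put $\zeta:=P_m\nu_0-q\gamma$. As $n$ is even, \eqref{f:domination} and \eqref{f:hyper} yield $\int p^n\dd|\zeta|\le Cd^B$. Since $p$ is orthogonal to $q$, H\"older's inequality, \eqref{f:nu1}, and $\delta\ge d^{-A}$ give
\[
\Bigl|\int p\dd P_m\nu_0\Bigr|=\Bigl|\int p\dd\zeta\Bigr|
\le C(\lambda\delta)^{1-1/n}d^{B/n}\le C\lambda\delta\,d^{1/1000}.
\]
This bounds $\|\Pi_jP_m\nu_0\|_2$. By \eqref{f:parseval}, passing from $m$ to $s$ multiplies this norm by $\lambda^{-j/2}\le\lambda^{-3/2}$. Adding all degrees, we obtain
\begin{equation}\label{f:nu0}
[P_s\nu_0]\le\theta+C\delta d^{-1/1000}.
\end{equation}

\emph{Step 4: The part $\nu_1$ depends on few coordinates.} Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\int xx^\top\dd\nu_1$. Their sum is at most $R^2\|\nu_1\|$. Let $V$ be spanned by the first $k=\lceil d^{1/20}\rceil$ eigenvectors, and let $W=V^\perp$. Then
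\[
\iint\langle x_W,x'_W\rangle^2\dd\nu_1(x)\dd\nu_1(x')=\sum_{i>k}\sigma_i^2\le\frac{R^4\|\nu_1\|^2}{k}.
\]
Let $f_1$ be the density of $P_s\nu_1$ with respect to $\gamma$, and let $\bar f_1$ be its conditional expectation given $x_V$. This is the density of $P_s(\nu_1)_V$ with respect to $\gamma_V$. Mehler's kernel factorizes over $V\oplus W$, so that
\[
\|f_1-\bar f_1\|_2^2=\|f_1\|_2^2-\|\bar f_1\|_2^2
=\iint K_{1/s}(x_V,x'_V)\bigl(K_{1/s}(x_W,x'_W)-1\bigr)\dd\nu_1\dd\nu_1 .
\]
We bound the two factors by \eqref{f:kernel}, with the sum starting at degree $0$ and at degree $1$, respectively. The Cauchy--Schwarz inequality, \eqref{f:R}, and \eqref{f:nu1} then give
\begin{equation}\label{f:f1}
\|f_1-\bar f_1\|_2^2\le Cd^{0.006}\|\nu_1\|^2\Bigl(\frac{R^2}{s\sqrt k}+\frac Rs\Bigr)
\le C\delta^2d^{0.006+0.01-0.025}\log d\le C\delta^2d^{-0.002}.
\end{equation}

\emph{Step 5: Conclusion.} We have $L_s\eta=P_s(\nu_{\mathrm{in}}+\nu_0+\nu_1+\nu_{\mathrm{out}})-s\gamma$. By \eqref{f:pieces}, \eqref{f:nu0}, and \eqref{f:f1},
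\[
[L_s\eta-\bar f_1\gamma]\le C\bigl(\theta+\delta^2+\delta d^{-1/1000}\bigr)=:\kappa .
\]
Conditional expectations of quadratic polynomials under $\gamma$ are quadratic. Projecting on $V$ therefore gives $[L_s\eta_V-\bar f_1\gamma_V]\le\kappa$. Since $[\bar f_1\gamma]\le[\bar f_1\gamma_V]$, we conclude that $[L_s\eta]\le[L_s\eta_V]+2\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We have $\delta\le\|\mu-\gamma\|+C\theta\le Cc_0$, so the local setting applies if $c_0$ is small. By Lemmas~\ref{lem:marginal} and~\ref{lem:reduction}, some dyadic $s\le T$ satisfies
\[
[L_s\eta]\le C\bigl(\theta+\delta^2+\delta d^{-1/1000}\bigr).
\]
Take a polynomial that attains this seminorm and subtract its mean. As $L_s\eta$ has total mass zero, the resulting polynomial $q$ satisfies $\int q\dd\gamma=0$ and $\|L_s\eta-q\gamma\|\le2[L_s\eta]$. By \eqref{f:lin1} and \eqref{f:hyper}, $\|q\|_2\le54\delta$. Using \eqref{f:hyper} again, we find for small $\delta$ that
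\[
\|e^q-1-q\|_1\le\sum_{j\ge2}\frac{(j-1)^j\|q\|_2^j}{j!}\le C\delta^2 .
\]
In particular, $e^q$ is integrable. Thus $G:=e^q\gamma/\int e^q\dd\gamma$ is a normal distribution, and $\|G-(1+q)\gamma\|\le C\delta^2$. By Lemma~\ref{lem:linear},
\[
\|\mu-G\|\le\eps_T+2[L_s\eta]+C\delta^2 .
\]

Write $G=\cN(b,\Sigma)$. The function $\varphi(t):=\|\cN(tb,\Sigma)-\cN(0,\Sigma)\|$ is nondecreasing and subadditive on $[0,\infty)$. Hence
\[
\varphi(1)\le3\varphi(\sqrt2-1)=3\|\cS_2G-G\|\le9\|\mu-G\|+3\eps .
\]
It follows that $N_0(\mu)\le C\theta+C(\delta+d^{-1/1000})\delta$. For small $c_0$ and large $d$, the last term is at most $\delta/2$, which proves the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eps\ge d^{-A}$. For bounded $d$, the assertion is trivial, so we assume that $d$ is large. Replacing $M$ by the largest dyadic number not exceeding $\min\{M,e^{\sqrt d}\}$ increases $\Lambda$ by at most a constant factor. We may also assume that $3C_1\theta<c_0$, since otherwise $N_0(\mu)\le2\le C\theta$.

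The assumptions and $N_0$ are invariant under invertible linear maps. Thus Proposition~\ref{prop:local} holds with any nondegenerate centered normal distribution in place of $\gamma$. For $h>0$, let $\mu_h:=\mu*\cN(0,hI)$. Since $\cS_m\mu_h=(\cS_m\mu)*\cN(0,hI)$, this distribution satisfies the same assumptions as $\mu$. It is also singular to every degenerate normal distribution. Therefore,
\[
N_0(\mu_h)<c_0\quad\text{implies}\quad N_0(\mu_h)\le2C_1\theta .
\]
The map $h\mapsto\mu_h$ is continuous in total variation on $(0,\infty)$, and $\|\mu_h-\cN(0,hI)\|\to0$ as $h\to\infty$ by dominated convergence. By the intermediate value theorem, $N_0(\mu_h)\le2C_1\theta$ for all $h>0$.

Choose centered normal distributions $G_h$ with $\|\mu_h-G_h\|\le3C_1\theta<1$. Some ball has $\mu_h$-measure at least $3/4$, and hence $G_h$-measure at least $1/4$, for all $h\le1$. The covariance matrices of these $G_h$ are thus bounded, and $G_h$ converges weakly to a centered normal distribution $G$ along a sequence $h\to0$. Total variation is lower semicontinuous under weak convergence, so that $\|\mu-G\|\le3C_1\theta$.

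If $\eps<d^{-A}$, regard $\mu$ as a distribution on $\R^{d'}$ with $d'=\lceil\eps^{-1/A}\rceil$. Apply the first assertion, use $\Lambda(d',M)\le Cd'$, and project back on $\R^d$.
\end{proof}

\section{Proofs for Sections~\ref{s:lower} and~\ref{s:levels}}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{Self-similarity.} The constants in this part are absolute. Put $\psi(t):=\min\{1,\sqrt d\,t\}$. By Pinsker's inequality,
\begin{equation}\label{f:variance}
\|\cN(b,vI)-\cN(b,v'I)\|\le C\psi(|v-v'|)\qquad(v,v'\ge1/2).
\end{equation}
Fix $2\le m\le M$, and put
\[
U:=U_{(u_0,d]},\qquad J:=(u_0/m,u_0],\qquad \sigma^2:=\E U_J=\frac{\alpha\log m}{d}.
\]
For large $d$, we have $\E U+\sigma^2=(\alpha/d)\log(md/u_0)\le1/4$. Since $\Var U\le\alpha/d$,
\begin{equation}\label{f:U}
\PP\bigl(U+\sigma^2>\tfrac12\bigr)\le16\alpha/d\qquad\text{and}\qquad\E\bigl(U-\tfrac12\bigr)_+\le\alpha/d .
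\end{equation}

Superposing $m$ independent copies of the Poisson process and dividing every $u$ by $m$ yields a Poisson process with the original intensity. In terms of this new process, $\cS_m\mu$ is the distribution of
\[
Y_{(u_0/m,Md/m]}+\sqrt v\,Z,\qquad v=\frac1m\sum_{i=1}^m\phi(U^{(i)}),
\]
where the $U^{(i)}$ are independent copies of $U$ whose average is $U_{(u_0/m,d/m]}$. We transform this vector into \eqref{f:example} in four steps and record the cost of each step in total variation.

(a) Replace $v$ by $\phi(U_{(u_0/m,d/m]})$. These variances differ by at most $\xi:=m^{-1}\sum_i(U^{(i)}-\frac12)_+$. By \eqref{f:variance}, applied conditionally on the points, and by \eqref{f:U}, the cost is at most
\[
C\,\E\psi(\xi)\le C\min\{\PP(\xi>0),\sqrt d\,\E\xi\}\le C\alpha\min\{m/d,1/\sqrt d\}.
\]

(b) Remove the points with $u\in J$. As $\Var U_J\le\alpha u_0/d^2$, replacing $U_J$ by $\sigma^2$ in the variance costs at most $C\sqrt{\alpha u_0}$. After this, $Y_J$ is independent of all other terms. It is a symmetric compound Poisson vector with covariance $\sigma^2I$. We replace it by $\sigma Z'$, where $Z'$ is an independent copy of $Z$, using Lindeberg's method.

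To this end, condition on the points outside $J$, and let $F$ be the convolution of a test function bounded by $1$ with the distribution of the other terms. Their normal variance is at least $1/2$, so $|\partial_i^3F|\le C$. Let $Y(t)$ be the compound Poisson process with $Y(1)=Y_J$. In the derivative of $\E F(Y(t)+\sigma\sqrt{1-t}\,Z')$ with respect to $t$, the Taylor terms of orders one and two cancel. The cost is thus at most $C\alpha\int_Ju^{3/2}u^{-2}\dd u\le C\alpha\sqrt{u_0}$.

The normal variance is now $\phi(U_{(u_0,d/m]}+\sigma^2)+\sigma^2$. By \eqref{f:U}, it equals $\phi(U_{(u_0,d/m]})$ outside an event of probability $16\alpha/d$. For large $d$, the total cost of this step is at most $C\alpha/d$.

(c) Add $Y_{(Md/m,Md]}$. This vector is nonzero with probability at most $\alpha/d$.

(d) Replace $\phi(U_{(u_0,d/m]})$ by $\phi(U)$. As $\psi$ is subadditive, the cost is at most
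\[
C\alpha\int_{d/m}^d\psi(u/d)\frac{\dd u}{u^2}
\le C\alpha\int_{d/m}^\infty\frac{\dd u}{u(u+\sqrt d)}
=\frac{C\alpha}{\sqrt d}\log\Bigl(1+\frac m{\sqrt d}\Bigr).
\]

Since $\log(1+t)\ge\frac12\min\{t,1\}$, a multiple of the last expression also bounds the costs of (a)--(c). Hence $D_M(\mu)\le C_2\alpha d^{-1/2}\log(1+M/\sqrt d)=C_2a/(\Lambda-1)$.

\emph{Distance from normality.} Fix $\kappa\in(0,1/4]$, and let $G$ be a normal distribution with $\|\mu-G\|\le2-4\kappa$. Each coordinate of $X$ has second moment at most $1+(\alpha/d)\log(Md/u_0)\le2$. By Chebyshev's inequality, $G(|x_i|\le\sqrt{2/\kappa})\ge\kappa$ for all $i$. This bounds the means and variances of all coordinates under $G$ in terms of $\kappa$. Hence there is a $b=b(\kappa,A)\ge1$ such that the set
\[
S:=\bigl\{x:\max_i|x_i|>b\sqrt{\log d}\bigr\}
\]
satisfies $G(S)\le d^{-A-2}$.

Call an axis active if it carries a point with $b^2\log d<u\le Md$. The axes are active independently, each with probability at least $a/(4b^2d)$ once $d$ is large in terms of $b$. Condition on everything except the signs of the jumps. The coordinates of $X$ are then independent. By flipping the sign of one large jump, we see that each active coordinate exceeds $b\sqrt{\log d}$ in absolute value with probability at least $1/2$. Consequently, $\mu(S^c)\le(1-a/(8b^2d))^d$, and
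\[
N(\mu)\ge\min\Bigl\{2-4\kappa,\ 2\bigl(1-e^{-a/(8b^2)}-d^{-A-2}\bigr)\Bigr\}.
\]
For $\kappa=1/4$ and $a\ge d^{-A-1}$, this gives $N(\mu)\ge c\min\{a,1\}$. Letting first $d,a\to\infty$ and then $\kappa\to0$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper} and $N\le2$. For the lower bound, suppose first that $d$ is large and $\Lambda>2$. Then $M\le e^{\sqrt d}$, and the bound follows from Proposition~\ref{prop:example} with
\begin{equation}\label{f:a}
a=\min\{(\Lambda-1)\eps/C_2,\ \log d\}.
\end{equation}

In the remaining cases, $\Lambda\le C$, and it suffices to show that $\omega\ge c\eps$. Let $p\le1/2$. On one coordinate axis, let $\mu$ be the mixture of the point mass at $0$, with weight $p$, and of $\cN(0,1)$. A univariate normal distribution is atomless or a point mass, so that $N(\mu)\ge2p$. Moreover, $\cS_m\mu$ is the mixture of the distributions $\cN(0,1-K/m)$ with $K\sim\mathrm{Bin}(m,p)$. Since $\|\cN(0,1-t)-\cN(0,1)\|\le Ct$ for $0\le t\le1$, we obtain $D_M(\mu)\le Cp$ for every $M$. It remains to take $p=c\eps$.
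\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
We take $A=2$ and recall that $\Lambda_d\le Cd$. If $\Lambda_d\eps_d\to0$, apply the upper bound of Theorem~\ref{thm:main} with $\max\{\eps_d,d^{-2}\}$. If $\Lambda_d\eps_d$ is bounded away from zero along a subsequence, then eventually $\eps_d\ge d^{-2}$ along it, and the lower bound applies. This proves (i).

In (ii), we have $\Lambda_d\to\infty$, and the number \eqref{f:a} tends to infinity. The assertion follows from Proposition~\ref{prop:example} after rescaling \eqref{f:example}.

By (i), the implication in (iii) holds for all sequences if and only if $\Lambda_d$ is bounded. By \eqref{f:Lambda}, this is equivalent to the stated condition on $M_d$.
\end{proof}

\end{document}
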